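\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\Li}{\mathcal L}
\newcommand{\En}{\mathcal E}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf A von Neumann theorem for symmetric nonmonotone schemes\\ in two-mode stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hamilton-Jacobi-Bellman equation of a uniformly nondegenerate control problem with bounded Lipschitz data, in which the diffusion matrix switches between two state-dependent values. It is discretized by taking the maximum of two consistent explicit schemes whose weights are symmetric, Lipschitz in the state and of Gaussian decay, but have arbitrary signs. We prove that, in every dimension, the strict von Neumann condition on each mode implies stability in the sup-norm, and convergence with an error $O(\sqrt h\log(1/h))$ in the time step $h$. For such problems, the monotonicity constraint $a\le\sigma\sigma\tp\le(1+2/d)a$ in the probabilistic scheme of Fahim, Touzi and Warin (2011) can thus be replaced by $\sigma\sigma\tp\le\Lambda a$ with any $\Lambda<4.5911\ldots$, and this constant is optimal for stability. The theorem fails for three modes, and for two modes with nonsymmetric weights.
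\end{abstract}

\section{Introduction}\label{sec-int}

A controller drives a diffusion in $\R^d$ up to a horizon $T$. At each time it selects a mode in $\M=\{1,2\}$, which determines the volatility, and an action in a subset $\U$ of a Euclidean space. The state follows
\[
dX_s=f^{\mu_s}(X_s,u_s)\,ds+\sigma^{\mu_s}(X_s)\,dW_s ,
\]
where $W$ is a Brownian motion in $\R^d$ and the controls $\mu,u$ are progressively measurable. The value function is
\[
v(t,x)=\sup_{\mu,u}\E\Big[\int_t^T e^{-I_s}\ell^{\mu_s}(X_s,u_s)\,ds+e^{-I_T}\psi(X_T)\ \Big|\ X_t=x\Big],
\qquad I_s=\int_t^s\delta^{\mu_\tau}(X_\tau,u_\tau)\,d\tau .
\]
Throughout the paper, $f^m,\sigma^m,\delta^m,\ell^m,\psi$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The matrices $A^m=\sigma^m(\sigma^m)\tp$ are uniformly positive definite. Set
\[
\G^m(x,v,p)=\sup_{u\in\U}\{f^m(x,u)\cdot p-\delta^m(x,u)v+\ell^m(x,u)\}.
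\]
Then $v$ is the bounded viscosity solution of the fully nonlinear equation
\begin{equation}\label{HJB}
-\frac{\partial v}{\partial t}-\max_{m\in\M}\Big\{\frac12\tr(A^m(x)D^2v)+\G^m(x,v,Dv)\Big\}=0,\qquad v(T,\cdot)=\psi .
\end{equation}

In~\cite{FTW}, Fahim, Touzi and Warin discretized such equations with the help of a single uncontrolled diffusion, of covariance $a$. They obtained convergence from the theorem of Barles and Souganidis~\cite{BS}, and one-sided error bounds of orders $h^{1/4}$ and $h^{1/10}$. The argument needs a monotone scheme. This requires $a\le A^m$ and $\tr(a^{-1}A^m)\le d+2$, which hold for instance when $a\le A^m\le(1+2/d)a$. They observed that the restriction does not seem sharp for linear equations, and asked whether it is necessary~\cite[Remark 3.8 of the arXiv version]{FTW}.

The restriction forces $A^1\le 3A^2$ and $A^2\le 3A^1$. Akian and Fodjo~\cite{AF16} started from this obstacle, and restored monotonicity by simulating a different process for each mode. In their test problem a correlation switches between $-0.8$ and $0.8$, so that the ratio of the two matrices reaches $9$. Other monotone probabilistic schemes were built in~\cite{GZZ,AF17,AF18}.

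For a linear parabolic equation with regular coefficients, monotonicity is superfluous. John~\cite{John} and Widlund~\cite{Wid} showed that a strict von Neumann condition on the frozen symbols gives stability in the sup-norm. Their theory does not apply to~\eqref{HJB}, because the selected mode may change from any point to the next. The known convergence results for nonmonotone discretizations of Bellman equations are of other kinds. Some concern perturbations of monotone schemes~\cite{FO,War}, or replace monotonicity by another structural property of the scheme~\cite{Nak,BC}. Others are in Sobolev norms. Smears and S\"uli~\cite{SS} treat Galerkin methods under a Cordes condition, and Bokanowski, Picarelli and Reisinger~\cite{BPR} treat the BDF2 scheme, mostly in dimension one.

Here, we prove that the linear criterion remains valid for~\eqref{HJB}. We consider explicit one-step schemes, of probabilistic or finite difference type, with symmetric weights satisfying the size and consistency conditions of Section~\ref{sec-ftw}. If each mode satisfies the strict von Neumann condition, then the nonlinear scheme is stable in the sup-norm (Theorem~\ref{th-stab}) and its error is $O(\sqrt h\log(1/h))$ (Theorem~\ref{th-rate}). No closeness of $A^1$ and $A^2$ is needed. In particular, the original scheme of~\cite{FTW} converges for every problem above with the single choice $a=(A^1+A^2)/2$. The centered finite difference scheme converges under a CFL condition, without diagonal dominance. In Section~\ref{sec-ex} we show that the criterion is false for three modes, and false without symmetry.

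The proof starts from a discrete form of the $L^2$ inequality that Brezis and Evans~\cite{BE} used for Bellman equations with two operators. We then show that the scheme inherits the strong maximum principle from its scaling limits, up to errors that are summable over the time steps. Our constants depend on $d$. Expectations are supposed to be computed exactly: the regression and max-plus approximations of~\cite{FTW,AF16} are not studied.

\section{The scheme of Fahim, Touzi and Warin}\label{sec-ftw}

We write this scheme in a form that also covers finite differences. Let $h\in(0,1]$, with $T/h$ an integer. Let $\W$ be $\R^d$ with the Lebesgue measure, or $\Z^d$ with the counting measure. Accordingly, let $\widehat\W$ be $\R^d$ or $[-\pi,\pi]^d$. The scheme acts on bounded Borel functions on $\X_h=\sqrt h\,\W$. Given Borel kernels $k^m,k^m_0$ with values in $\R$ and $k^m_1$ with values in $\R^d$, all defined on $\R^d\times\W$, set
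\[
S^m_h\phi(x)=\int_\W k^m(x,w)\phi(x+\sqrt hw)\,dw,\qquad
\D^i_{m,h}\phi(x)=h^{-i/2}\int_\W k^m_i(x,w)\phi(x+\sqrt hw)\,dw .
\]
The discretization of~\eqref{HJB} is
\begin{equation}\label{scheme}
\begin{gathered}
v^h(t,\cdot)=T_h(v^h(t+h,\cdot)),\qquad v^h(T,\cdot)=\psi,\\
T_h\phi=\max_{m\in\M}T^m_h\phi,\qquad
T^m_h\phi=S^m_h\phi+h\,\G^m(\cdot,\D^0_{m,h}\phi,\D^1_{m,h}\phi).
\end{gathered}
\end{equation}
The symbol of mode $m$ is $s^m(x,\xi)=\int k^m(x,w)e^{i\xi\cdot w}dw$. We fix $L,c_0>0$, put $\rho(w)=Le^{-|w|^2/L}$, and use the following conditions.
\begin{itemize}
\item[(S1)] \emph{Size.} The kernels $k^m,k^m_0,k^m_1$ are bounded in norm by $\rho(w)$, and $|k^m(x,w)-k^m(x',w)|\le|x-x'|\rho(w)$.
\item[(S2)] \emph{Symmetry and consistency.} The kernel $k^m$ is even in $w$, and
\[
\int k^m\,dw=\int k^m_0\,dw=1,\quad \int ww\tp k^m\,dw=A^m(x),\quad \int k^m_1\,dw=0,\quad\int k^m_1w\tp dw=I .
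\]
\item[(S3)] \emph{Strict von Neumann condition.} $|s^m(x,\xi)|\le1-c_0\min(|\xi|^2,1)$ for all $x\in\R^d$ and $\xi\in\widehat\W$.
\end{itemize}
The letters $C,c$ denote positive constants that do not depend on $h$.

Let $a^m(x)$ be bounded, Lipschitz and uniformly positive definite. Let $g^m(x,\cdot)$ be the centered Gaussian density of covariance $a^m(x)$. The operator of~\cite{FTW} built on the driftless diffusion of covariance $a=a^m$ is $T^m_h$, with $\W=\R^d$ and
\begin{equation}\label{ftw}
k^m=g^m\Big(1+\frac12\tr\big((A^m-a)(a^{-1}ww\tp a^{-1}-a^{-1})\big)\Big),\qquad k^m_0=g^m,\qquad k^m_1=g^ma^{-1}w .
\end{equation}
Then~\eqref{scheme} is the time discretization of~\cite{AF16}. When $a^1=a^2$, it is the one of~\cite{FTW}. Define
\[
\Lambda^*=1+\min_{\tau>0}\frac{1+e^\tau}{\tau}=4.5911\ldots
\]

\begin{lemma}\label{lem-ftw}
The kernels~\eqref{ftw} satisfy (S1) and (S2). They satisfy (S3) if $A^m\le\Lambda a^m$ for some $\Lambda<\Lambda^*$. If $A^m(x)\le\Lambda^*a^m(x)$ fails, then $s^m(x,\xi)<-1$ for some $\xi$.
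\end{lemma}
\begin{proof}
The first assertion is a Gaussian computation. With $\tau=\frac12\xi\tp a\xi$ and $\lambda=\xi\tp A^m\xi/\xi\tp a\xi$, we have $s^m=e^{-\tau}(1-(\lambda-1)\tau)$. Since $\lambda\ge c$,
\[
1-s^m=1-(1+\tau)e^{-\tau}+\lambda\tau e^{-\tau}\ge c\min(\tau,1).
\]
Also $1+s^m=e^{-\tau}(1+e^\tau-(\lambda-1)\tau)$. This is bounded below by a positive constant when $\lambda\le\Lambda<\Lambda^*$, and is negative for some $\tau$ when $\lambda>\Lambda^*$.
\end{proof}

A second example is the explicit Euler scheme on $\W=\Z^d$ with centered differences, using three points for $\partial_{ii}$ and four for $\partial_{ij}$. Here
\[
1-s^m=\frac12\sum_{i,j}A^m_{ij}\sin\xi_i\sin\xi_j+2\sum_iA^m_{ii}\sin^4(\xi_i/2).
\]
If $\lambda_-I\le A^m\le\lambda_+I$, this lies between $2\lambda_-\sum_i\sin^2(\xi_i/2)$ and $2d\lambda_+$. So (S3) holds when $d\lambda_+<1$. After a dilation of the state, this covers every fixed ratio $h/(\Delta x)^2<1/(d\lambda_+)$.

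\section{The inequality of Brezis and Evans}\label{sec-be}

In this section time runs forward. We take constant symmetric matrices $A_1,A_2$ with $cI\le A_m\le CI$, and set $P_m=\partial_t-\frac12\tr(A_mD^2)$. We write $\|\cdot\|$ for $L^2$ norms. For real numbers $p,q$, let $\gap(p,q)$ be the distance from $0$ to the segment joining them. This function is $1$-Lipschitz for the maximum norm, and
\begin{equation}\label{gap}
pq\le\gap(p,q)\,(|p|+|q|).
\end{equation}
The next lemma is the parabolic, constant coefficient form of the coercivity on which~\cite{BE} rests.

\begin{lemma}\label{lem-be}
If $y,\partial_ty,D^2y\in L^2((t_0,t_1)\times\R^d)$ and $y(t_0,\cdot)=0$, then $\|\partial_ty\|+\|D^2y\|\le C\|\gap(P_1y,P_2y)\|$.
\end{lemma}
\begin{proof}
Expand $\iint P_1y\,P_2y$. The cross terms give $\frac14\int Dy\tp(A_1+A_2)Dy\,dx\ge0$, evaluated at time $t_1$. By Plancherel's formula, the product of the second order terms gives at least $c\|D^2y\|^2$. Hence $\iint P_1y\,P_2y\ge\|\partial_ty\|^2+c\|D^2y\|^2$, and~\eqref{gap} concludes the proof.
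\end{proof}

We shall use the estimates of Krylov and Safonov~\cite{KS}, \cite[Ch.~VII]{Lie} in the following form. Let $z$ be a smooth solution of $\partial_tz=\frac12\tr(A(t,x)D^2z)$ in $Q=(t_0,0]\times B(0,R)$, with $cI\le A\le CI$, and let $K\subset Q$ be compact. Then $\|z\|_{C^\alpha(K)}\le C_K\|z\|_{L^2(Q)}$. If moreover $z\ge0$ and $K\subset\{t<0\}$, then $\sup_Kz\le C_Kz(0,0)$. Here $\alpha>0$ and $C_K$ depend only on $d$, $K$, $Q$ and the ellipticity constants. In high dimension these estimates do not apply to arbitrary solutions with only square integrable second derivatives. Lemma~\ref{lem-be} removes this difficulty for two operators.

\begin{lemma}\label{lem-ks}
Suppose that $U,\partial_tU,D^2U$ are square integrable on the bounded subsets of $(-\frac14,0)\times\R^d$, and that $P_1U\,P_2U\le0$ a.e. Then $U$ has a continuous version on $(-\frac14,0]\times\R^d$, and
\[
\|U\|_{C^\alpha([-1/8,0]\times\overline B(0,1))}\le C\|U\|_{L^2((-1/4,0)\times B(0,2))} .
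\]
If moreover $U\ge0$ and $U(0,0)=0$, then $U\equiv0$.
\end{lemma}
\begin{proof}
There is a measurable $\beta$ with values in $[0,1]$ such that $P_\beta U=0$, where $P_\beta=\beta P_1+(1-\beta)P_2$. Let $Q$ be a cylinder as above, with $t_0>-\frac14$. Take a compactly supported smooth cutoff $\chi$, equal to $1$ near $\overline Q$ and to $0$ near $t=-\frac14$. Then $g=P_\beta(\chi U)$ belongs to $L^2$ and vanishes near $\overline Q$.

Let $\beta_j,g_j$ be mollifications of $\beta,g$, extended by zero. Let $z_j$ be the smooth solution of $P_{\beta_j}z_j=g_j$ with $z_j(-\frac14,\cdot)=0$. By dominated convergence,
\[
P_{\beta_j}(z_j-\chi U)=g_j-g+(P_\beta-P_{\beta_j})(\chi U)\longrightarrow0\quad\text{in }L^2 .
\]
So $z_j\to\chi U$ in $L^2$, by Lemma~\ref{lem-be}. For large $j$, the function $z_j$ solves a homogeneous equation in $Q$. The convergence is therefore locally uniform in $Q$, and the H\"older estimate passes to the limit. If $U\ge0$, then $z_j+o(1)\ge0$ on any smaller cylinder, and the Harnack inequality passes to the limit as well.
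\end{proof}

\section{Combining energy estimates and the maximum principle}\label{sec-main}

\begin{theorem}\label{th-stab}
Consider the two-mode problem of Section~\ref{sec-int}, and assume (S1)--(S3). There is a constant $C$ such that, for all $h\le1$, all $n$ with $nh\le T$, and all bounded Borel functions $\phi,\phi'$,
\[
\|(T_h)^n\phi-(T_h)^n\phi'\|_\infty\le C\|\phi-\phi'\|_\infty .
\]
\end{theorem}

This will follow from a property of linear recursions with rough coefficients. At each point, $T_h\phi-T_h\phi'$ lies between the two numbers $T^m_h\phi-T^m_h\phi'$. Moreover, $\G^m$ is Lipschitz in $(v,p)$, so an increment of $\G^m$ in $p$ can be written $B\cdot(p-p')$ with $B$ bounded and Borel. With $e=\phi-\phi'$, it follows that
\begin{equation}\label{lin}
T_h\phi-T_h\phi'=\Li e+hq,\qquad\|q\|_\infty\le C\|e\|_\infty ,
\end{equation}
where
\begin{equation}\label{defL}
\Li e(x)=\int\big[\beta(x)k^1(x,w)+(1-\beta(x))k^2(x,w)+\sqrt h\,b(x,w)\big]e(x+\sqrt hw)\,dw .
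\end{equation}
Here $\beta$ and $b$ are Borel and, for a constant $\eta$,
\begin{equation}\label{eta}
0\le\beta\le1,\quad\int b\,dw=0,\quad|b|\le\eta\rho,\quad|k^m(x,w)-k^m(x',w)|\le\eta|x-x'|\rho(w).
\end{equation}

We call \emph{$(h,\eta)$-system} a sequence of operators $\Li_n$ of the form \eqref{defL}--\eqref{eta}, in which $\beta$ and $b$ may depend on $n$, while $k^1,k^2$ are any two even kernels of mass one, bounded by $\rho$ and satisfying (S3). A \emph{solution} is a sequence of bounded Borel functions with $e_{n+1}=\Li_ne_n$. The index $n$ corresponds to the time $nh$.

Constants are solutions. The class is invariant under time shifts and under translations by $\X_h$. If $e$ solves an $(h,\eta)$-system, then its \emph{zoom} $e_n(r\,\cdot)$ solves an $(h/r^2,\eta r)$-system.

\begin{proposition}\label{prop-lin}
For every $\eta>0$ there is $C$ such that every solution of an $(h,\eta)$-system with $h\le1$ satisfies $\|e_n\|_\infty\le C\|e_0\|_\infty$ for $0\le nh\le T$.
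\end{proposition}

Theorem~\ref{th-stab} follows from~\eqref{lin} and Proposition~\ref{prop-lin}, by Duhamel's formula and Gronwall's lemma. The rest of this section proves the proposition.

\subsection*{Energy estimates}

In the lattice case we give each point of $\X_h$ the mass $h^{d/2}$. For $z\in L^2(\X_h)$, with unitary Fourier transform $\hat z$ on $h^{-1/2}\widehat\W$, set
\[
|z|_i^2=\int\min(|\xi|^2,1/h)^i\,|\hat z|^2d\xi,\qquad i=0,1,2 .
\]
Then $|z|_0=\|z\|$ and $|z|_1^2\le|z|_0|z|_2$.

Freeze the kernels at some point. Denote by $S_1,S_2$ the resulting convolution operators and by $s_1,s_2$ their Fourier multipliers. Put $\partial y_n=(y_{n+1}-y_n)/h$ and $P^h_my_n=(y_{n+1}-S_my_n)/h$. By symmetry, $s_1$ and $s_2$ are real. So, for complex $p,q$,
\begin{multline}\label{ident}
\operatorname{Re}\big[(q-s_1p)\overline{(q-s_2p)}\big]=\frac{1-s_1s_2}2\,(|q|^2-|p|^2)\\
+\frac{(1-s_1)(1-s_2)}4\,|q+p|^2+\frac{(1+s_1)(1+s_2)}4\,|q-p|^2 .
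\end{multline}
By (S3) and the bound by $\rho$, both $1-s_m$ and $1-s_1s_2$ are comparable to $\min(h|\xi|^2,1)$, and $1+s_m\ge c$. Hence $E(z)=\int\frac{1-s_1s_2}{2h}|\hat z|^2d\xi$ is comparable to $|z|_1^2$. Taking $p=\hat y_n$ and $q=\hat y_{n+1}$ in~\eqref{ident} gives
\begin{equation}\label{coer}
\int P^h_1y_n\,P^h_2y_n\,dx\ge\frac{E(y_{n+1})-E(y_n)}h+c\big(|y_n|_2^2+\|\partial y_n\|^2\big).
\end{equation}

To localize~\eqref{coer}, we use the weight $\omega(x)=\exp(-\sqrt{1+|x|^2})$. It satisfies $|D\omega|+|D^2\omega|\le C\omega$ and $\omega(x+y)\le e^{|y|}\omega(x)$. Set
\[
\Delta^1_we=e(\cdot+\sqrt hw)-e,\qquad\Delta^2_w=\Delta^1_w+\Delta^1_{-w},\qquad\nabla^ie=h^{-i/2}\int\rho(w)|\Delta^i_we|\,dw .
\]
Since the kernels are even and have mass one, $S_me-e=\frac12\int k^m\Delta^2_we\,dw$.

\begin{lemma}\label{lem-comm}
Let $h\le1$, let $e$ be bounded, and put $z=\omega e$. If $|\chi|+|D\chi|+|D^2\chi|\le C\omega$, then
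\[
\|\omega\nabla^ie\|\le C(|z|_0+|z|_i)\quad(i=1,2),\qquad\|S_m(\chi e)-\chi S_me\|\le Ch(|z|_0+|z|_1).
\]
The same holds with any translate of $\omega$ in place of $\omega$.
\end{lemma}
\begin{proof}
We have $|\Delta^i_w\chi|\le Ch^{i/2}e^{2|w|}\omega$, and by Plancherel's formula $\|\Delta^i_wz\|\le Ch^{i/2}e^{2|w|}|z|_i$. The identity $\omega\Delta^1_we=\Delta^1_wz-e(\cdot+\sqrt hw)\Delta^1_w\omega$ gives $\|\omega\Delta^1_we\|\le C\sqrt he^{3|w|}(|z|_0+|z|_1)$. Therefore
\[
\Delta^2_w(\chi e)-\chi\Delta^2_we=\Delta^1_w\chi\,\Delta^1_we+\Delta^1_{-w}\chi\,\Delta^1_{-w}e+e\,\Delta^2_w\chi
\]
has norm at most $Che^{5|w|}(|z|_0+|z|_1)$. Integrate these bounds against $\rho$, taking $\chi=\omega$ for the bound on $\nabla^2e$.
\end{proof}

We measure a sequence near the origin, at scale $r\ge\sqrt h$, by the seminorm
\[
R_r(e)=\max_{-r^2\le nh\le0}\Big(r^{-d}\int\omega(x/r)\,e_n(x)^2dx\Big)^{1/2}.
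\]
The value $R_r(1)$ is comparable to $1$, and $R_{r'}\le(r/r')^{d/2}R_r$ for $r'\le r$. If $e$ is a solution and $\eta\sqrt h\le1$, then~\eqref{defL} and the Cauchy-Schwarz inequality give
\begin{equation}\label{onestep}
|e_0(0)|\le CR_{\sqrt h}(e)\le C(r/\sqrt h)^{d/2}R_r(e).
\end{equation}

\begin{lemma}\label{lem-en}
There is $\eta_0>0$ with the following property. Let $e_{n+1}=\Li_ne_n+hF_n$, with $e_n,F_n$ bounded, for an $(h,\eta)$-system with $h\le\frac18$ and $\eta\le\eta_0$.
\begin{itemize}
\item[(i)] If $e_{n_0}=0$ and $0\le(n-n_0)h\le2$, then $\int\omega e_n^2\le Ch\sum_{l=n_0}^{n-1}\int\omega F_l^2$.
\item[(ii)] If $e$ is a solution on $[-1,0]$, so that $F=0$, and $R_1(e)\le1$, then
\[
\max_{-1/2\le nh\le0}|\omega e_n|_1^2+h\sum_{-1/2\le nh<0}\big(|\omega e_n|_2^2+\|\omega\,\partial e_n\|^2\big)\le C .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Fix $j\in\Z^d$ and freeze the kernels at $j$. Let $E_j$ be the corresponding energy, $\omega_j=\omega(\cdot-j)$, and $z_n=\omega_je_n$. By \eqref{defL} and \eqref{eta},
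\begin{equation}\label{frozen}
\gap(P^h_1e_n,P^h_2e_n)\le\eta|x-j|\,\nabla^2e_n+\eta\nabla^1e_n+|F_n| .
\end{equation}
Multiply by $\omega_j$ and use Lemma~\ref{lem-comm} to bound $\gap(P^h_1z_n,P^h_2z_n)$. Since $\|P^h_mz_n\|\le\|\partial z_n\|+C|z_n|_2$, we deduce from \eqref{gap}, \eqref{coer} and Young's inequality that
\[
\frac{E_j(z_{n+1})-E_j(z_n)}h+c\big(|z_n|_2^2+\|\partial z_n\|^2\big)\le C\Big(|z_n|_0^2+|z_n|_1^2+\|\omega_jF_n\|^2+\eta^2\big\||x-j|\,\omega_j\nabla^2e_n\big\|^2\Big).
\]
Multiply by $\omega(j)$ and sum over $j$. Put
\[
N_i(n)=\sum_j\omega(j)|\omega_je_n|_i^2,\qquad\En_n=\sum_j\omega(j)E_j(\omega_je_n).
\]
Then $\En_n$ is comparable to $N_1(n)$, and $N_1^2\le N_0N_2$. Both $\sum_j\omega(j)\omega_j(x)^2$ and $\sum_j\omega(j)(1+|x-j|^2)\omega_j(x)^2$ are comparable to $\omega(x)$. So $N_0(n)$ is comparable to $\int\omega e_n^2$ and, by Lemma~\ref{lem-comm}, the terms containing $\nabla^2$ add up to at most $C\eta^2(N_0+N_2)$. For $\eta_0$ small we can absorb them, together with $N_1$, and obtain
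\begin{equation}\label{energy}
\frac{\En_{n+1}-\En_n}h+c\Big(N_2(n)+\int\omega|\partial e_n|^2\Big)\le C\int\omega(e_n^2+F_n^2).
\end{equation}

In case (i), $\int\omega e_n^2\le2h\sum_{l=n_0}^{n-1}\int\omega|\partial e_l|^2$. Sum~\eqref{energy} and apply Gronwall's lemma.

In case (ii), $\En_n^2\le CN_2(n)$, so $\En_{n+1}-\En_n\le h(C_1-c_1\En_n^2)$. As long as $c_1\En_n^2>2C_1$, the quantity $1/\En_n$ increases by at least $c_1h/2$ at each step. Hence $\En_{n_0}\le C$ for some $n_0$ with $-1\le n_0h\le-\frac12$. Sum~\eqref{energy} from $n_0$ and keep the term $j=0$.
\end{proof}

\subsection*{Scaling limits}

We now regard a sequence as the function $e(t,x)=e_{\lfloor t/h\rfloor}(x)$. In the lattice case it is extended by a constant on each cell. Smooth functions are sampled on the grid when they enter a discrete expression. The discrete second derivatives will converge only weakly, so the next lemma uses an argument of compensated compactness~\cite{Tar}.

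\begin{lemma}\label{lem-comp}
Let $e^i$ be solutions on $[-1,0]$ of $(h_i,\eta_i)$-systems, with $h_i,\eta_i\to0$ and $R_1(e^i)\le1$. Along a subsequence, $\omega e^i(t)\to\omega U(t)$ in $L^2(\R^d)$, uniformly for $t\in[-\frac14,0]$. The limit is continuous in $t$ with values in $L^2$, and $\int\omega U(t)^2\le1$. Moreover $U$ satisfies the hypotheses of Lemma~\ref{lem-ks}, with ellipticity constants depending only on $d,L,c_0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-en}(ii), $z=\omega e^i$ satisfies
\[
\|z(t,\cdot+y)-z(t)\|\le C(|y|+\sqrt{h_i}),\qquad\|z(t)-z(t')\|\le C(|t-t'|+h_i)^{1/2}.
\]
Also $\int_{|x|>R}z(t)^2\le Ce^{-R}$. The theorems of Riesz-Kolmogorov and Ascoli give the convergence and the continuity, and Fatou's lemma gives $\int\omega U(t)^2\le1$. The quotients $\partial z$ and $h_i^{-1}\Delta^2_wz$ are bounded in $L^2$. So $\omega U$ belongs to the space $H$ of functions $y$ with $y,\partial_ty,D^2y\in L^2((-\frac14,0)\times\R^d)$.

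Freeze the kernels at $0$. We may assume that their second moment matrices converge to $A_1,A_2$, and (S3) gives $A_m\ge2c_0I$. The functions $P^h_me^i$ are bounded in $L^2$ on bounded sets, and converge to $P_mU$ as distributions, hence weakly. Let $\chi\in C_c^\infty((-\frac14,0)\times\R^d)$. By \eqref{gap} and \eqref{frozen},
\begin{equation}\label{limsup}
\limsup_i\iint\chi^2P^h_1e^i\,P^h_2e^i\le0 .
\end{equation}

Take $\varphi\in C_c^\infty(\R^{1+d})$ with $\|\omega(U-\varphi)\|_H\le1$, and put $y=e^i-\varphi$. Summing~\eqref{coer} over $n$ gives $\iint P^h_1(\chi y)P^h_2(\chi y)\ge0$. Moreover
\[
P^h_m(\chi y)_n-\chi_nP^h_my_n=(\partial\chi_n)y_{n+1}+h^{-1}\big(\chi_nS_my_n-S_m(\chi_ny_n)\big).
\]
By Lemma~\ref{lem-comm} and $|\cdot|_1^2\le|\cdot|_0|\cdot|_2$, the space-time norm of this expression is at most $C\|\omega y\|^{1/2}$ for large $i$, with $C$ independent of $\varphi$. Thus $\iint\chi^2P^h_1y\,P^h_2y\ge-C\|\omega y\|^{1/2}$. Expand the product, let $i\to\infty$ and use~\eqref{limsup}:
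\[
\iint\chi^2\big(P_1U\,P_2\varphi+P_1\varphi\,P_2U-P_1\varphi\,P_2\varphi\big)\le C\|\omega(U-\varphi)\|^{1/2}.
\]
Letting $\omega\varphi\to\omega U$ in $H$, we get $\iint\chi^2P_1U\,P_2U\le0$ for every $\chi$.
\end{proof}

We pass from averages to point values by the compactness method of Avellaneda and Lin~\cite{AL}.

\begin{lemma}\label{lem-point}
There is $\eps_0>0$ such that every solution on $[-1,0]$ of an $(h,\eta)$-system with $h,\eta\le\eps_0$ satisfies $|e_0(0)|\le CR_1(e)$. Moreover, in Lemma~\ref{lem-comp}, $e^i_0(0)\to U(0,0)$ along the same subsequence.
\end{lemma}
\begin{proof}
Let $U$ be any limit given by Lemma~\ref{lem-comp}, let $\theta\le\frac14$ and $-\theta^2\le t\le0$. Use Lemma~\ref{lem-ks} for $|x|\le1$, and $\omega(x/\theta)\le Ce^{-1/\theta}\omega(x)$ for $|x|\ge1$. This gives
\[
\theta^{-d}\int\omega(x/\theta)|U(t,x)-U(0,0)|^2dx\le C\theta^{2\alpha}+C\theta^{-d}e^{-1/\theta},
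\]
with $C$ independent of $U$. Fix $\theta$ so that the right side is at most $\frac1{16}$. We claim that there is $\eps_0\in(0,\theta^2]$ such that every solution with $h,\eta\le\eps_0$ satisfies $R_\theta(e-\gamma)\le\frac12R_1(e)$ for some constant $\gamma$. Otherwise, normalize a sequence of counterexamples by $R_1(e^i)=1$ and apply Lemma~\ref{lem-comp}. Since $\omega(x/\theta)\le C\omega(x)^2$, we get $\limsup R_\theta(e^i-U(0,0))\le\frac14$, a contradiction.

Now let $R_1(e)\le1$, and let $K$ be the first integer with $h>\eps_0\theta^{2K}$. Then $h\le\theta^{2K}<h/\eps_0$. Applying the claim to successive zooms, we find constants $\gamma_0=0,\gamma_1,\dots,\gamma_K$ with $R_{\theta^l}(e-\gamma_l)\le2^{-l}$. It follows that $|\gamma_{l+1}-\gamma_l|\le C2^{-l}$, and~\eqref{onestep} gives $|e_0(0)-\gamma_K|\le C2^{-K}$. Hence
\[
|e_0(0)-\gamma_l|\le C2^{-l},\qquad R_{\theta^l}(e-e_0(0))\le C2^{-l}\qquad(0\le l\le K).
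\]
The first bound with $l=0$ is the first assertion. By the second, every limit point $\gamma$ of $e^i_0(0)$ satisfies $\theta^{-ld}\int\omega(x/\theta^l)|U(0,x)-\gamma|^2dx\le C4^{-l}$ for all $l$. Since $U$ is continuous, $\gamma=U(0,0)$.
\end{proof}

The next lemma is our substitute for monotonicity. It says that a nonnegative solution can change sign only at a point near which it is already very small.

\begin{lemma}\label{lem-touch}
There is $\eps_1\in(0,\frac1{16}]$ with the following property. Let $y$ be a solution on $[-1,0]$ of an $(h,\eta)$-system with $h,\eta\le\eps_1$. If $y_n\ge0$ for $n<0$ and $y_0(0)\le0$, then $R_{1/4}(y)\le4^{-4}R_1(y)$.
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $y^i$ with $h_i,\eta_i\to0$ and $R_1(y^i)=1$. A limit $U$ given by Lemma~\ref{lem-comp} is nonnegative, and $U(0,0)\le0$ by Lemma~\ref{lem-point}. So $U\equiv0$ by Lemma~\ref{lem-ks}. Then $R_{1/4}(y^i)\to0$, a contradiction.
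\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-lin}]
Each $\Li_n$ has norm at most $C$ for the sup-norm. We may therefore assume $\eta\sqrt h\le\eps_1$, since otherwise the number of steps is bounded. Let $M_n=\max_{0\le l\le n}\|e_l\|_\infty$, and suppose that $e_{n+1}(x)>M_n$ for some $x$. Move the origin to $((n+1)h,x)$ and consider the solution $y=M_n-e$. It is nonnegative at negative times, and negative at the origin.

Set $\bar r=\min(\sqrt{(n+1)h},\eps_1/\eta)\ge\sqrt h$. Then $R_{\bar r}(y)\le CM_n$. Lemma~\ref{lem-touch}, applied to the zooms of $y$, gives $R_{r/4}(y)\le4^{-4}R_r(y)$ whenever $h/\eps_1\le r^2\le\bar r^2$. Let $r$ be the first term of the sequence $(4^{-l}\bar r)_{l\ge0}$ with $r^2<h/\eps_1$. Then $r^2\ge h$, and by~\eqref{onestep},
\[
e_{n+1}(x)-M_n\le CR_r(y)\le C(r/\bar r)^4M_n\le C\big((n+1)^{-2}+h^2\big)M_n .
\]
The same argument applies to $-e$. Hence $M_{n+1}\le\big(1+C(n+1)^{-2}+Ch^2\big)M_n$. The product of these factors over $n\le T/h$ is bounded.
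\end{proof}

\section{Error estimate}\label{sec-rate}

\begin{theorem}\label{th-rate}
Under the assumptions of Theorem~\ref{th-stab}, for all $t\in\{0,h,\dots,T\}$ and $x\in\X_h$,
\[
|v^h(t,x)-v(t,x)|\le C\sqrt h\,\log(2/h).
\]
\end{theorem}

The exponent cannot be improved. Take the three-point scheme with $d=1$, $A^m=\frac12$, $\G^m=0$ and $\psi=\min(|x|,1)$. Then $v^h(T-h,0)=\frac12\sqrt h$, whereas $v(T-h,0)\sim\sqrt{h/\pi}$. Together with Lemma~\ref{lem-ftw}, the two theorems give the following.

\begin{corollary}\label{cor-ftw}
For the two-mode problem of Section~\ref{sec-int}, the scheme \eqref{scheme}, \eqref{ftw} is stable in the sup-norm and has error $O(\sqrt h\log(1/h))$ whenever $A^m\le\Lambda a^m$ for $m=1,2$ and some $\Lambda<\Lambda^*$. This holds in particular for $a^1=a^2=(A^1+A^2)/2$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{th-rate}]
Let $V(\tau,x)=v(T-\tau,x)$, extended to $\tau\le T+5$ by enlarging the horizon. The function $V$ is bounded, Lipschitz in $x$ and $\frac12$-H\"older in $\tau$~\cite{Kry80}. We apply the interior Evans-Krylov estimate~\cite{Kry87,Wang} to $V-V(\tau,x)$ on cylinders of radius $\sqrt\tau/2$. It shows that $V$ is a classical solution for $\tau>0$ and that $Z=(\partial_\tau V,D^2V)$ satisfies the first bound below. The second follows by interpolation:
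\begin{equation}\label{reg}
|Z(\tau,x)|\le C\tau^{-1/2},\qquad|DV(\tau+s,x)-DV(\tau,x)|\le C\sqrt{s/\tau}\quad(s\ge0).
\end{equation}

\emph{Step 1: increments of $Z$.} Let $Q=[\tau,\tau+r^2]\times B(x_0,r)$, with $20r^2\le\tau\le T$ and $r\le r_0$, where $r_0\le1$ is a small constant. For $\zeta=(s,y)$ with $|s|\le r^2$, put $|\zeta|=\sqrt{|s|}+|y|$. We claim that
\begin{equation}\label{incr}
\Big(\frac1{|Q|}\int_Q|Z(\cdot+\zeta)-Z|^2\Big)^{1/2}\le\frac{C\kappa}r,\qquad\kappa:=\tau^{-1/2}|\zeta| .
\end{equation}
For $|\zeta|\ge r$ this follows from~\eqref{reg}. Otherwise, let $Y$ be $V(\cdot+\zeta)-V$ minus its value at $(\tau,x_0)$. On $Q'=[\tau-r^2,\tau+r^2]\times B(x_0,2r)$, the bounds~\eqref{reg} give $|DY|\le C\kappa$ and $|Y|\le C\kappa r$. Subtract the equation for $V$ from its translate by $\zeta$. A difference of two maxima lies between the two differences, so
\[
\gap\big(\partial_\tau Y-\tfrac12\tr(A^1(x)D^2Y),\ \partial_\tau Y-\tfrac12\tr(A^2(x)D^2Y)\big)\le C\kappa\quad\text{on }Q'.
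\]
Let $\chi$ be a cutoff at scale $r$, equal to $1$ on $Q$ and to $0$ near the parabolic boundary of $Q'$. With $A_m=A^m(x_0)$, we obtain on $Q'$
\[
\gap(P_1(\chi Y),P_2(\chi Y))\le C\kappa/r+Cr|D^2(\chi Y)| .
\]
For $r_0$ small, Lemma~\ref{lem-be} absorbs the last term and gives~\eqref{incr}.

\emph{Step 2: consistency.} Let $V_n(x)$ be the mean of $V$ over the box $\Pi_{n,x}=(nh,x)+[0,h]\times[0,\sqrt h]^d$. Set $hF_n=T_hV_n-V_{n+1}$. The Lipschitz and H\"older bounds on $V$ give
\begin{equation}\label{crude}
\|V_n-V(nh,\cdot)\|_\infty+\|hF_n\|_\infty\le C\sqrt h .
\end{equation}
Let $n\ge4$. The quotient $(V_{n+1}-V_n)/h$ is a mean of values of $\partial_\tau V$. By Taylor's formula and (S2),
\[
\frac{S^m_hV_n-V_n}h(x)=\int k^m(x,w)\int_0^1(1-\vartheta)\,w\tp D^2V_n(x+\vartheta\sqrt hw)\,w\;d\vartheta\,dw .
\]
Compare these two quantities with $\partial_\tau V(z)$ and $\frac12\tr(A^m(x)D^2V(z))$ at a point $z\in\Pi_{n,x}$. Then use the equation at $z$ and average over $z$. By~\eqref{reg} and (S2), the lower order terms and the variation of the coefficients over the box contribute at most $Cn^{-1/2}$. We obtain
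\[
|F_n(x)|\le\frac C{\sqrt n}+\frac1{|\Pi_{n,x}|}\int_{\Pi_{n,x}}\int\big|Z(z+(hs,\sqrt hy))-Z(z)\big|\,\nu(ds,dy)\,dz ,
\]
where $\nu$ is a fixed finite measure on $[-2,2]\times\R^d$ with finite moments.

Let $J=\{n_1,\dots,n_1+p-1\}$ with $p\ge2$ and $20p\le n_1\le T/h$. Put $\tau=n_1h$ and $r^2=ph$, and assume $r\le r_0$. Cover $\R^d$ by balls of radius $r$ with bounded overlap. Then~\eqref{incr} and the inequalities of Jensen and Minkowski give, for every $x_0$,
\begin{equation}\label{cons}
\frac1p\sum_{n\in J}r^{-d}\int\omega\Big(\frac{x-x_0}r\Big)F_n^2\,dx\le\frac{Ch}{\tau r^2}\le\frac{Ch}{r^4}.
\end{equation}

\emph{Step 3: summation.} By~\eqref{lin}, the error $e_n=v^h(T-nh,\cdot)-V_n$ satisfies $e_{n+1}=\Li_ne_n+hq_n+hF_n$ for an $(h,\eta)$-system, with $\|q_n\|_\infty\le C\|e_n\|_\infty$. By Proposition~\ref{prop-lin}, \eqref{crude} and Gronwall's lemma, it suffices to show that, for $Nh\le T$,
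\begin{equation}\label{sum}
\Big\|\sum_{n<N}\Li_{N-1}\cdots\Li_{n+1}\,hF_n\Big\|_\infty\le C\sqrt h\log(2/h).
\end{equation}
Decrease $r_0$ so that $\eta r_0\le\min(\eta_0,\eps_0)$. Cut $\{0,\dots,N-1\}$ into consecutive intervals, giving the one that starts at $n_1$ the length
\[
p=\max\Big(1,\Big\lfloor\min\Big(\frac{n_1}{20},\frac{N-n_1}{20},\frac{r_0^2}h\Big)\Big\rfloor\Big).
\]
There are $O(\log(2/h))$ intervals, so it is enough to see that each contributes $O(\sqrt h)$ to~\eqref{sum}.

If $p\le1/\eps_0$, this follows from~\eqref{crude} and Proposition~\ref{prop-lin}. Otherwise, let $y$ solve the recursion with $y_{n_1}=0$ and with the source $hF_n$ restricted to the interval. Zoom by $r=\sqrt{ph}$ at the point $((n_1+2p)h,x_0)$, where $x_0\in\X_h$. We get a $(1/p,\eta r)$-system, with source $r^2F_n$ on $[-2,-1)$ and no source afterwards. Lemma~\ref{lem-en}(i), the bound~\eqref{cons} and Lemma~\ref{lem-point} give $|y_{n_1+2p}(x_0)|\le C\sqrt h$. This holds for every $x_0$, so $\|y_N\|_\infty\le C\sqrt h$ by Proposition~\ref{prop-lin}.
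\end{proof}

\section{Counterexamples}\label{sec-ex}

We now test the hypotheses of Theorem~\ref{th-stab}. In this section $\G^m=0$ and the kernels do not depend on $x$. First, the von Neumann condition is necessary, up to its strictness. In view of Lemma~\ref{lem-ftw}, the constant $\Lambda^*$ in Corollary~\ref{cor-ftw} cannot be increased.

\begin{proposition}
Assume (S1), (S2) and $A^1\ne A^2$. For all $m$ and $\xi$, the Lipschitz constant of $(T_h)^n$ for the sup-norm is at least $|s^m(\xi)|^n$.
\end{proposition}
\begin{proof}
By scaling we take $h=1$, and by symmetry $m=1$. Choose a quadratic form $q$ such that the numbers $\gamma_m=\frac12\tr(A^mD^2q)$ satisfy $\gamma_1>\gamma_2$. We have $S^m_1q=q+\gamma_m$. If $\eps\ge0$ is small enough, depending on $n$, the first mode attains the maximum during $n$ steps, and
\[
(T_1)^n\big(q+\eps\cos(\xi\cdot x)\big)=q+n\gamma_1+\eps\,s^1(\xi)^n\cos(\xi\cdot x).
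\]
Replace $q$ by its truncations at levels $\pm R$. By dominated convergence, the values at $x=0$ converge to those above as $R\to\infty$. It remains to compare $\eps>0$ with $\eps=0$.
\end{proof}

The identity~\eqref{ident} used the symmetry of the kernels and the fact that there are two of them. Both are needed.

\begin{theorem}\label{th-ex}
Let $d=1$, $\W=\Z$, $T=1$, and let $A^m>0$ be arbitrary constants. Consider either of the following cases:
\begin{itemize}
\item[(a)] $\M=\{1,2,3\}$, with (S1)--(S3);
\item[(b)] $\M=\{1,2\}$, with (S1)--(S3), except that the evenness of $k^m$ is weakened to $\int wk^m\,dw=0$.
\end{itemize}
There are finitely supported kernels with these properties, and a $1$-periodic $\psi\in C^\infty(\R)$, such that $\max_{x\in[0,1]\cap\X_h}v^h(0,x)\to+\infty$ along $h=4^{-l}$.
\end{theorem}

\begin{proof}
\emph{Step 1.} We find an odd $N$, nonnegative functions $p_m$ on $\Z/N\Z$ with a common mean $\bar p>0$, and a real function $\phi$ of mean zero, such that
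\begin{equation}\label{phase}
\min_{m\in\M}p_m\equiv0,\qquad\operatorname{Re}\zeta_{m,j}>0\ \text{ for }j\ne0,\qquad\text{where }\zeta_{m,j}=\hat p_m(j)/\hat\phi(j).
\end{equation}

In case (b), take $N=3$, $p_1=\mathbf 1_{\{1\}}$, $p_2=\mathbf 1_{\{-1\}}$ and $\phi=\frac13-\mathbf 1_{\{0\}}$. Then $\operatorname{Re}\zeta_{m,j}=\frac12$.

In case (a), take $N=13$. Let $p$ be even, with $p(\pm1)=13$, $p(\pm3)=10$, $p(\pm5)=4$, and $p=0$ elsewhere. Put $p_m(x)=p(3^mx)$ and $\phi=\sum_m(p_m-\bar p)$. Up to sign, the orbits of multiplication by $3$ are $\{0\}$, $\{1,3,4\}$ and $\{2,5,6\}$. Each contains a zero of $p$, so $\min_mp_m\equiv0$. Up to a positive factor,
\[
\hat p(j)=13\cos\frac{2\pi j}{13}+10\cos\frac{6\pi j}{13}+4\cos\frac{10\pi j}{13},
\]
whose values, to two decimals, are
\[
\begin{array}{c|ccc|ccc}
j&1&3&4&2&5&6\\\hline
\hat p(j)&9.72&0.29&0.36&-1.84&-0.51&-21.53
\end{array}
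\]
The sign is constant on each orbit. Hence the $\zeta_{m,j}$ are real and positive.

\emph{Step 2.} By~\eqref{phase}, we can choose $\kappa>0$ small, and then $\lambda>1$ close to $1$, so that $|\lambda-\kappa\zeta_{m,j}|<1$ for all $m$ and all $j\ne0$. There is a smooth $2\pi$-periodic function $s^m$, real in case (a), such that $s^m(-\xi)=\overline{s^m(\xi)}$ and
\[
s^m(\xi)=1-\tfrac12A^m\xi^2+o(\xi^2),\qquad s^m(2\pi j/N)=\lambda-\kappa\zeta_{m,j}\ \ (j\ne0),\qquad|s^m(\xi)|\le1-c\xi^2\ \text{ on }[-\pi,\pi].
\]
Approximate it in $C^2$ by a trigonometric polynomial with the same symmetries, the same $2$-jet at $0$, and the same values at the points $2\pi j/N$. The last inequality persists, with $c/2$ in place of $c$. Let $k^m$ be the sequence of coefficients of this polynomial. These kernels have the required properties, and comparing Fourier coefficients gives $S^m_1\phi=\lambda\phi-\kappa(p_m-\bar p)$. Therefore
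\begin{equation}\label{eigen}
T_1\phi=\lambda\phi+\kappa\bar p,\qquad T_1\phi-S^1_1\phi=\kappa p_1 .
\end{equation}
The operator $T_1$ is positively homogeneous and commutes with the addition of constants. So $(T_1)^n\phi-\lambda^n\phi$ is constant.

\emph{Step 3.} Extend $\phi$ to a real trigonometric polynomial of period $N$. Let $\chi_l$ be a rescaled copy of a fixed bump, supported in $(\frac1{l+2},\frac1{l+1})$ and equal to $1$ on the middle third $J_l$ of this interval. The series
\[
\psi(x)=\sum_{l\ge1}e^{-l^2}\chi_l(x)\,\phi(2^lx)
\]
converges uniformly with all its derivatives. We extend it from $[0,1]$ with period $1$.

Let $h=4^{-l}$ with $l$ large. The mean of a function over one period of the grid is preserved by $S^1_h$. Since $T_h\ge S^1_h$ pointwise, the mean of $(T_h)^n\psi$ is nondecreasing in $n$. The stencils are finite and $l^32^{-l}=o(l^{-2})$. So for $n\le l^3+1$, on the middle half of $J_l$, the function $(T_h)^n\psi$ equals $e^{-l^2}((T_1)^n\phi)(2^l\,\cdot)$. By~\eqref{eigen}, between steps $l^3$ and $l^3+1$ the mean increases by at least
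\[
2^{-l}e^{-l^2}\lambda^{l^3}\kappa\max p_1 ,
\]
which tends to $+\infty$. Hence so does the mean of $v^h(0,\cdot)=(T_h)^{4^l}\psi$.
\end{proof}

The kernels of Theorem~\ref{th-ex} are built for the purpose. We do not know whether the particular scheme~\eqref{ftw} can diverge with three modes that all satisfy (S3).

\end{document}
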